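# The Price of Spike-Proof Training: Tight Learning-Rate Limits for Gradient Filters in Front of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGC fights loss spikes by clipping each tensor's gradient before it reaches Adam's moment estimates. We ask how much any rule in that position can achieve. Call a gradient filter $(n,M)$-spike-proof if well-separated bursts of up to $n$ corrupted gradients, inserted into a constant stream, leak at most $M$ times the clean norm per corrupted step. We study deterministic filters, exact gradients, smooth nonconvex losses, and constant-step Adam with $\beta_1\le\sqrt{\beta_2}$. For $M\ge19$, in the worst case over models, the largest stable learning rate that a spike-proof filter can offer has order

$$\frac{\epsilon}{L}\min\Big\{1,\ M\Big(\frac1n+M(1-\beta_1)\Big)\Big\}.$$

If tensors are filtered without communication, as in AdaGC, the leading factor $M$ becomes $\sqrt M$. Above a constant multiple of these limits, every such filter lets Adam climb forever on some loss. A new filter attains both limits. For AdaGC itself, with a fixed relative threshold, $\beta$ near one, and clipping coefficients at least a small $h_0$, the order is $\frac{\epsilon}{L}\big(1-\beta_1+\frac{1-\beta}{\ln(1/h_0)}\big)$. Under these conditions, when $\beta\ge\beta_1$, no equally protective filter improves on AdaGC by more than a constant factor.

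## 1. Introduction

Bad batches, hardware faults and numerical errors can all produce abnormal gradients during pretraining. Wang et al. (2025) propose one defense against all of them: intercept the gradient before the optimizer stores it. Their method, AdaGC, clips each tensor against a moving average of that tensor's past clipped norms. They report far fewer loss spikes and less communication than with global clipping. They also state an $O(1/\sqrt T)$ convergence rate for learning rates of order $1/\sqrt T$, assuming that the clipping coefficients stay above some $h_0>0$.

Two questions remain. Could a better rule give the same protection while preserving Adam's range of stable learning rates? And is anything lost by treating the tensors separately?

We answer both by optimizing over all deterministic causal filters. These may use unlimited memory, change the gradient's direction, and know the optimizer's state. Table 1 summarizes the answer.

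**Table 1.** Order of the largest stable learning rate with exact gradients, in units of $\epsilon/L$. Here $\delta=1-\beta_1$. Section 5 gives the conditions.

| Rule in front of Adam | Largest stable learning rate |
|---|---|
| None | $1$ |
| Best $(n,M)$-spike-proof filter | $\min\{1,\ M(1/n+M\delta)\}$ |
| Best per-tensor $(n,M)$-spike-proof filter | $\min\{1,\ \sqrt M(1/n+M\delta)\}$ |
| AdaGC, with coefficients at least $h_0$ | $\delta+(1-\beta)/\ln(1/h_0)$ |

We make three contributions:

- **A lower bound for all deterministic filters.** Protection against bursts limits the learning rate even on runs in which no gradient is corrupted (Theorem 5.1).
- **A matching filter and the price of locality.** One filter attains the limit for all $n$, $\beta_1$ and $M\ge19$. For the same protection, giving up communication costs a factor of up to $\sqrt M$ (Theorem 5.2).
- **The exact order for AdaGC.** Under the assumptions of Wang et al., with exact gradients and small $h_0$, we obtain an $O(1/T)$ rate below the threshold and a one-dimensional divergent example above it (Theorem 5.3).

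## 2. Related Work

**Spike mitigation:** Fixed-threshold norm clipping goes back to Pascanu et al. (2013). AutoClip (Seetharaman et al., 2020), ZClip (Kumar et al., 2025) and AdaGC learn a threshold from past norms. Mai and Johansson (2021) clip the momentum buffer, and SPAM (Huang et al., 2025) resets it. Our filter borrows percentile thresholds, buffer clipping and momentum resets from these works. Patitucci and Mokhtari (2026) bound the response of particular optimizers to a spike. We take a bounded response as the requirement and determine its cost.

**Limits of clipping:** Koloskova et al. (2023) prove tight bias bounds for clipped SGD. They also show that, in deterministic gradient descent, clipping affects only higher-order terms. Shulgin and Richtárik (2024) establish bias for quantile clipping. Nekrasova et al. (2026) give a divergent example under multiplicative noise, and Peng et al. (2026) prove lower bounds for clipped momentum under heavy tails. These negative results use noise and concern specified clipping rules. Ours needs no noise and covers every deterministic rule that gives the stated protection. We know of no earlier bound of this kind.

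**Stability of momentum:** The closest positive result is by Barakat and Bianchi (2020), who prove an $O(1/T)$ rate for unfiltered Adam with effective steps of order $1/L$. Lemma B.2 adapts their energy argument. We treat clipping errors as in the analysis of delayed gradients (Stich and Karimireddy, 2020). Lessard et al. (2016) and Goujaud et al. (2023) construct cycles for the unfiltered heavy-ball method. Fitting a loss to a prescribed trajectory is a standard technique, used for example by Cartis et al. (2010).

## 3. Motivation: From Corrupted Batches to Real Hills

A filter cannot tell a short burst of corrupted gradients from a short, steep hill. If it suppresses the burst, it also hides the hill, and momentum carries the iterate over the top. The following heuristic predicts our bounds. Appendix A contains the proof.

Suppose the iterate descends a slope $-\Gamma$ at speed $s=a\Gamma$, where $a$ is the effective step size. An $L$-smooth hill crossed in $\nu\le n$ steps can raise the loss by about $L\nu^2s^2$. The filter passes a total impulse of at most $M\nu\Gamma$, so the momentum survives if $M\nu(1-\beta_1)\lesssim1$. About $M\nu$ steps of descent restore the momentum, and these lower the loss by $M\nu\Gamma s$. The cycle therefore gains height once $aL\gtrsim M/\nu$.

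Now let $K\le M$ tensors take turns crossing hills. The whole iterate moves $\sqrt K$ times faster, so smoothness permits hills that are $\sqrt K$ times steeper. A per-tensor filter cannot see this extra speed.

## 4. Methodology: Spike-Proof Filters

### 4.1 Preliminaries

**Notations.** The parameter vector is split into tensors, and $g_{t,i}$ is the part of $g_t$ in tensor $i$. Norms are Euclidean. We write $\operatorname{clip}(z,r)$ for the projection of $z$ onto the centered ball of radius $r$. The class $\mathcal F_L$ consists of functions that are bounded below and have an $L$-Lipschitz gradient.

**Filtered Adam.** A *filter* is a deterministic rule that computes $u_t$ from $g_1,\dots,g_t$. It is *per-tensor* if $u_{t,i}$ depends only on $g_{1,i},\dots,g_{t,i}$. With $g_t=\nabla f(x_t)$ and $m_0=v_0=0$, the iteration is

$$m_t=\beta_1m_{t-1}+\delta u_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)u_t^2,\qquad x_{t+1}=x_t-\frac{\alpha\,m_t}{\sqrt{v_t}+\epsilon}.\tag{1}$$

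Throughout, $\delta=1-\beta_1$, $0<\beta_2<1$, $0\le\beta_1\le\sqrt{\beta_2}$ and $\epsilon>0$. As in the analysis of Wang et al., we omit bias correction and weight decay.

A run is *stable* if $f(x_t)\le f(x_1)$ for all $t$ and $\sum_t\|g_t\|^2<\infty$. Its mean squared gradient over $T$ steps is then $O(1/T)$. A run *climbs* if $f(x_t)\to\infty$ and its mean squared gradient stays bounded away from zero.

**AdaGC.** Let $\lambda=\lambda_{rel}>1$ and $0<\beta<1$. On each tensor, AdaGC is the filter

$$u_t=\operatorname{clip}(g_t,\tau_t),\qquad \tau_{t+1}=\beta\tau_t+\lambda(1-\beta)\|u_t\|,\qquad \tau_1=\lambda\|g_1\|.\tag{2}$$

Its clipping coefficient is $h_t=\|u_t\|/\|g_t\|$, with $h_t=1$ if $g_t=0$. Remark 5.5 discusses the warm-up phase.

### 4.2 Protection Against Bursts

A *$(\nu,M)$-burst input with level $c$* is a sequence that equals the vector $c$ outside a family of intervals, called bursts. Each burst has at most $\nu$ steps and is immediately preceded by at least $M\nu$ clean steps. Values inside bursts are arbitrary.

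**Definition 4.1.** Let $n\ge1$ be an integer and let $M\ge1$. A filter is *$(n,M)$-spike-proof* if the following hold for every integer $1\le\nu\le n$ and every $(\nu,M)$-burst input with level $c$.

- **(S1)** $\|u_t\|\le M\|c\|$ for all $t$.
- **(S2)** $u_t=c$ before the first burst. From the start of any burst until just before the next, $\sum_t\|u_t-c\|\le M\nu\|c\|$.

Condition (S1) protects the second moment, and (S2) protects the first. Nothing is required on any other input, so the lower bound also applies to any stronger notion of protection.

### 4.3 Clipping with a Brake

Our filter, **BrakeGC**, uses a wide clip on the gradient and a tight clip on the momentum. It also shrinks the momentum whenever a gradient looks suspicious.

Let $M\ge19$ and $b=(M-1)/9\ge2$. Set $R_0=0$, and $g_t=g_1$ for $t\le0$. At step $t$:

1. Set $R_t=\max\{\beta_1R_{t-1},\ \operatorname{median}(\|g_t\|,\dots,\|g_{t-4n}\|)\}$.
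2. Set $\hat g_t=\operatorname{clip}(g_t,4bR_t)$ and $p_t=\beta_1m_{t-1}+\delta\hat g_t$.
3. Call the step *flagged* if $\|g_t\|>bR_t$. Set $r_t=(\beta_1\|m_{t-1}\|-\delta bR_t)_+$ if it is flagged, and $r_t=R_t$ otherwise.
4. Set $m_t=\operatorname{clip}(p_t,r_t)$ and output $u_t=(m_t-\beta_1m_{t-1})/\delta$.

This $m_t$ is exactly Adam's first moment. The *global* version treats the whole gradient as one tensor. The *per-tensor* version runs separately on each tensor.

### 4.4 Memory and Communication

BrakeGC reads Adam's first moment and stores $O(n)$ further scalars per tensor. The per-tensor version exchanges nothing between tensors. The global version needs two scalar reductions per step, for $\|g_t\|$ and $\|p_t\|$.

## 5. Main Results

For $1\le K\le M$, define

$$\Lambda_K=\min\Big\{1,\ \frac{M}{\sqrt K}\Big(\frac1n+M\delta\Big)\Big\}.$$

### 5.1 The Limit for All Filters

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $1\le K\le M$ be an integer, and take any per-tensor $(n,M)$-spike-proof filter on $K$ scalar tensors. If $\alpha\ge C\Lambda_K\,\epsilon/L$, then there is an $f\in\mathcal F_L$ on $\mathbb R^K$, with bounded gradient, on which the run from $x_1=0$ climbs.

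When $K=1$, every filter is per-tensor, so $\Lambda_1$ limits all filters. Taking $K=\lfloor M\rfloor$ shows that $\Lambda_M$ limits per-tensor filters, since $\Lambda_{\lfloor M\rfloor}\le\sqrt2\Lambda_M$.

**Theorem 5.2.** Let $M\ge19$. For any dimension and any partition into tensors, both versions of BrakeGC are $(n,M)$-spike-proof. Every run on every $f\in\mathcal F_L$ is stable, provided that

- $\alpha\le\Lambda_1\epsilon/(200L)$ for the global version, or
- $\alpha\le\Lambda_M\epsilon/(200L)$ for the per-tensor version.

These theorems also determine how much contamination must be accepted to keep a learning rate of the unfiltered order $\epsilon/L$. Solving $\Lambda_1\asymp1$ and $\Lambda_M\asymp1$ for the smallest $M$ gives

$$M\asymp\min\{n,\ \delta^{-1/2}\}\ \text{ with communication},\qquad M\asymp\min\{n^2,\ \delta^{-2/3}\}\ \text{ without it}.$$

### 5.2 Where AdaGC Stands

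**Theorem 5.3.** For each $\lambda>1$ there are constants $c_\lambda,C_\lambda>0$ and $h_\lambda\in(0,\frac12]$ with the following property. Let $1-\beta\le1/(8\lambda)$ and $0<h_0\le h_\lambda$, and put

$$\Lambda=\delta+\frac{1-\beta}{\ln(1/h_0)}.$$

1. AdaGC is $(n,M)$-spike-proof with $n=\lfloor1/(8\lambda(1-\beta))\rfloor$ and $M=4\lambda+2/(\lambda-1)$.
2. If $\alpha\le c_\lambda\Lambda\epsilon/L$, then every run on an $f\in\mathcal F_L$ whose clipping coefficients are all at least $h_0$ is stable.
3. If $\alpha\ge C_\lambda\Lambda\epsilon/L$, then there is an $f\in\mathcal F_L$ on $\mathbb R$, with bounded gradient, on which the run from $x_1=0$ climbs while all clipping coefficients are at least $h_0$.

The example in part 3 satisfies all four assumptions of the convergence theorem of Wang et al., with zero noise. It therefore bounds the constant learning rates to which that theorem could be extended.

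By Theorem 5.1, any filter with the protection in part 1 can be made to climb at learning rates of order $(\delta+1-\beta)\epsilon/L$. If $\beta\ge\beta_1$, as with the defaults $0.99$ and $0.9$, part 2 matches this order. If $\beta<\beta_1$, AdaGC falls short of it by a factor of order $\min\{\ln(1/h_0),(1-\beta)/\delta\}$.

**Remark 5.4 (Small $\epsilon$).** Climbing does not require gradients smaller than $\epsilon$. For $K=1$, the construction works at any base slope $\Gamma>0$ satisfying $\alpha L\ge C_M(\Gamma+\epsilon)(1/n+\delta)$, where $C_M$ depends only on $M$. This is proved at the end of Appendix A.

**Remark 5.5 (Warm-up).** The examples in Theorems 5.1 and 5.3 can begin with an arbitrarily long stretch of constant, arbitrarily small gradients. On such a stretch, the warm-up of Wang et al. produces the same state as (2). It therefore does not prevent climbing.

## 6. Limitations and Future Work

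These are worst-case results, and the constants in the lower bounds are large. The separation from unfiltered Adam appears as $n\to\infty$ and $\beta_1\to1$. We do not claim that it occurs in the reported pretraining runs, which use $\beta_1=0.9$. BrakeGC is a device for proving tightness: it depends on the optimizer, and we have not tested it in training.

We do not treat randomized filters, convex losses, or upper bounds under noise. For a fixed number of tensors $1<K\ll M$, we do not know whether $\Lambda_K$ is attainable.

## 7. Conclusion

Keeping gradient bursts out of Adam's moments also hides real features of the loss. With exact gradients, we determined the resulting learning-rate limit for deterministic filters up to constants, both with and without communication between tensors. Under its own assumptions and for a fixed relative threshold, AdaGC attains this order when its threshold remembers at least as long as the momentum does.

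## Appendix A. Lower Bound and Proof

**Lemma A.1.** Let $z_t\ge0$ vanish before some time. Suppose the remaining times are cut into consecutive stretches of length at least $P\ge1$, on each of which $\sum z_t\le Z$. Then for $0\le q<1$ and all $t$,

$$(1-q)\sum_{k\ge0}q^kz_{t-k}\le Z\big(2(1-q)+1/P\big).$$

*Proof.* We may round $P$ up to an integer. The current stretch and the previous one contribute at most $(1-q)Z$ each. The $j$-th stretch before these contributes at most $(1-q)q^{jP}Z$. Finally, $P\sum_{j\ge1}q^{jP}\le\sum_{k\ge0}q^k=1/(1-q)$. ∎

**Proof of Theorem 5.1.** Suppose first that $\Lambda_K<1/32$. Since $M/\sqrt K\ge1$, this gives $M\delta<1/32$. Put

$$\nu=\min\{n,\lfloor1/(32M\delta)\rfloor\}\ge1,\qquad P=\lceil8M\nu\rceil,$$

so that $K(\nu+1)\le P$. Fix any $0<\Gamma\le\epsilon/M$, and set

$$s=\frac{\alpha\Gamma}{4\epsilon},\qquad\kappa=6,\qquad w=(\nu+1)\sqrt K\,s,\qquad H=\frac{4\kappa^2P}{\nu+1}.$$

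*Step 1: the input.* Choose an integer $t_0\ge\max\{1,M\nu\}$ with $\beta_1^{t_0},\beta_2^{t_0}\le1/4$. For $j\ge0$, let

$$t_j=t_0+\lfloor j/K\rfloor P+(j\bmod K)(\nu+1),\qquad i_j=1+(j\bmod K).$$

Then $t_{j+1}\ge t_j+\nu+1$. Write $y(x)=K^{-1/2}\sum_ix_i$ and $y_t=y(x_t)$. Define

$$\phi_j(y)=H\Gamma\sin^2\big(\pi(y-y_{t_j})/w\big)\quad\text{on }[y_{t_j},y_{t_j}+w],$$

and $\phi_j=0$ elsewhere. Run (1) from $x_1=0$ on the input

$$g_t=\begin{cases}-\Gamma\mathbf 1+\phi_j(y_t)\,\mathbf e_{i_j}&\text{if }t_j<t\le t_j+\nu,\\-\Gamma\mathbf 1&\text{at all other times.}\end{cases}$$

This is well defined, because $x_t$ depends only on earlier inputs.

*Step 2: the momentum survives.* Each tensor receives a $(\nu,M)$-burst input with level $-\Gamma$, whose bursts start $P$ steps apart. Its output would be unchanged if all other tensors received zero. Hence (S1) and (S2) hold for each tensor separately. For $t\ge t_0$, Lemma A.1 gives

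$$|m_{t,i}+\Gamma|\le\beta_1^t\Gamma+M\nu\Gamma(2\delta+1/P)\le\Gamma/2.$$

By (S1), $\sqrt{v_{t,i}}\le M\Gamma\le\epsilon$. Therefore

$$s\le x_{t+1,i}-x_{t,i}\le\kappa s\qquad(t\ge t_0).\tag{3}$$

The earlier steps are positive too, since $u_t=-\Gamma\mathbf 1$ there. By (3), $y_{t_j+\nu+1}\ge y_{t_j}+w$. So the supports of the $\phi_j$ have disjoint interiors, and

$$g_t=-\Gamma\mathbf 1+\sum_j\phi_j(y_t)\mathbf e_{i_j}\qquad\text{for every }t.\tag{4}$$

*Step 3: the loss.* Let $X(y)$ be the polygonal path through the points $x_t$, $t\ge t_0$, parametrized by $y$. By (3), each coordinate of $X$ has slope in $[1/(\kappa\sqrt K),\kappa/\sqrt K]$. On the support of $\phi_j$, put

$$z_j(y)=X_{i_j}(y)-x_{t_j,i_j}\in[0,\kappa w].$$

Let $\psi$ be the odd function whose derivative is $1$ on $[0,\kappa w]$, falls linearly to $0$ at $2\kappa w$, and vanishes afterwards. Then $|\psi|\le2\kappa w$. With $y=y(x)$ and $\zeta_j=x_{i_j}-x_{t_j,i_j}$, define

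$$f(x)=-\Gamma\sqrt K\,y+\sum_j\Big[\phi_j(y)\psi(\zeta_j)-\int_{-\infty}^y\phi_j'(r)z_j(r)\,dr\Big].$$

The sum is locally finite, and

$$\nabla f(x)=-\Gamma\mathbf 1+\sum_j\Big[\phi_j(y)\psi'(\zeta_j)\mathbf e_{i_j}+\phi_j'(y)\big(\psi(\zeta_j)-z_j(y)\big)\frac{\mathbf 1}{\sqrt K}\Big].$$

At a point of the path with $y$ in the support of $\phi_j$, we have $\psi(\zeta_j)=z_j(y)$ and $\psi'(\zeta_j)=1$. So (4) gives $\nabla f(x_t)=g_t$. The sequence we built is therefore the run on $f$.

*Step 4: smoothness.* The gradient is continuous and bounded, and at most one of its summands is nonzero at any point. Almost everywhere,

$$|\phi_j|\le H\Gamma,\qquad|\phi_j'|\le\pi H\Gamma/w,\qquad|\phi_j''|\le2\pi^2H\Gamma/w^2.$$

The product rule bounds the Lipschitz constant of $\nabla f$ by

$$\frac{H\Gamma}{w}\big(\pi+1+6\pi^2\kappa+\pi(1+\kappa)\big)\le\frac{70\kappa H\Gamma}{w}=\frac{280\kappa^3P}{(\nu+1)^2\sqrt K}\cdot\frac\Gamma s.\tag{5}$$

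Here $\Gamma/s=4\epsilon/\alpha$, and

$$\frac{P}{(\nu+1)^2}\le\frac{9M}{\nu+1}\le9M\Big(\frac1n+32M\delta\Big).$$

So (5) is at most $L$ when $\alpha\ge C\Lambda_K\epsilon/L$, for an absolute constant $C$.

*Step 5: climbing.* Integration by parts shows that passing hill $j$ adds

$$\int\phi_jz_j'\ge\frac{H\Gamma w}{2\kappa\sqrt K}=2\kappa\Gamma Ps$$

to the loss. Each period of $P$ steps passes $K$ hills. Over the same period, (3) shows that the linear term falls by at most $K\kappa\Gamma Ps$. The loss thus gains at least $K\kappa\Gamma Ps$ per period. Its variation within a period is bounded, so $f(X(y))\to\infty$. Also $g_t=-\Gamma\mathbf 1$ at least once per period. Hence the run climbs.

For $y\ge y_{t_0}$, the difference $f(x)-f(X(y))$ is bounded. For $y\le y_{t_0}$, we have $f=-\Gamma\sqrt K\,y$. So $f$ is bounded below.

*The case $\Lambda_K\ge1/32$.* Use the same construction in the first coordinate alone, with $(\nu,P,K)$ replaced by $(0,1,1)$. Every hill now lies between consecutive iterates. The input is constant, so the filter returns it unchanged and (3) holds. Steps 3–5 apply, and (5) is at most $L$ once $\alpha L/\epsilon$ exceeds an absolute constant. ∎

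**Proof of Remark 5.4.** Let $\Gamma>0$ be arbitrary. Since $1-\beta_2\le2\delta$, Lemma A.1 with $q=\beta_2$ shows that the $\beta_2$-average of $|u_t|$ is at least $\Gamma/2$ for $t\ge t_0$. Jensen's inequality and (S1) give $\Gamma/2\le\sqrt{v_t}\le M\Gamma$.

Thus (3) holds if we use $s=\alpha\Gamma/(2(M\Gamma+\epsilon))$ and $\kappa=6M$. Substitute these in (5), taking $(\nu,P)=(0,1)$ when $M\delta>1/32$. ∎

## Appendix B. Convergence Analysis of BrakeGC

Let $A_t=\operatorname{diag}\big(\alpha/(\sqrt{v_t}+\epsilon)\big)$, and write

$$a=\alpha/\epsilon,\qquad\Delta_t=x_{t+1}-x_t=-A_tm_t,\qquad E_t=\langle m_t,A_tm_t\rangle.$$

Then $A_t\preceq aI$ and $\|\Delta_t\|^2\le aE_t$. Unmarked sums run over $1\le t\le T$, and $g_t=g_1$ for $t\le0$.

**Lemma B.1.** For an integer $D\ge0$, let $V^D_{t,i}=\sum_{j=0}^{D-1}\|g_{t-j,i}-g_{t-j-1,i}\|$. Then

$$\sum_t\sum_i(V_{t,i}^D)^2\le aD^2L^2\sum E_t.$$

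*Proof.* Apply Cauchy–Schwarz to the $D$ terms. Then use $\|g_{t+1}-g_t\|^2\le L^2\|\Delta_t\|^2\le aL^2E_t$. ∎

**Lemma B.2.** Suppose that, on each tensor, $m_t$ equals $\beta_1m_{t-1}+\delta\hat g_t$ times a scalar in $[0,1]$. Put $\xi_t=g_t-\hat g_t$. Then

$$f(x_{T+1})-f(x_1)\le-\frac{1-aL}{2}\sum E_t+\sum\langle\xi_t,\Delta_t\rangle.$$

*Proof.* Since $v_t\ge\beta_2v_{t-1}$, we have $A_t\preceq\beta_2^{-1/2}A_{t-1}$. Also $\beta_1\beta_2^{-1/4}\le\sqrt{\beta_1}$. Hence

$$\delta\langle\hat g_t,A_tm_t\rangle\ge E_t-\beta_1\langle m_{t-1},A_tm_t\rangle\ge E_t-\sqrt{\beta_1}\sqrt{E_tE_{t-1}}.$$

Sum over $t$, using $E_0=0$ and $(1-\sqrt{\beta_1})/\delta\ge1/2$. This gives $\sum\langle\hat g_t,\Delta_t\rangle\le-\frac12\sum E_t$. Combine it with the smoothness bound

$$f(x_{t+1})-f(x_t)\le\langle g_t,\Delta_t\rangle+\tfrac12aLE_t.\tag{6}$$

∎

**Lemma B.3.** Suppose that the filter maps bounded inputs to bounded outputs, and that

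$$f(x_{T+1})\le f(x_1)-\tfrac18\sum E_t\qquad\text{for all }T.\tag{7}$$

Then $(m_t)$ and every sequence $(V_{t,i}^D)_t$ are square-summable.

*Proof.* Since $f$ is bounded below, $\sum_{t\ge1}E_t<\infty$. Lemma B.1 then handles $V^D$. Smoothness and (7) give $\|g_t\|^2\le2L(f(x_1)-\inf f)$. So $u_t$ and $v_t$ are bounded, and $A_t$ is bounded below by a positive multiple of $I$. Hence $\sum_{t\ge1}\|m_t\|^2<\infty$. ∎

The next two lemmas concern BrakeGC on one tensor, whose index we omit.

**Lemma B.4.** On every input, $\|m_t\|\le R_t$ and $\|u_t\|\le9bR_t$.

*Proof.* By induction, $\beta_1\|m_{t-1}\|\le\beta_1R_{t-1}\le R_t$. So, whether or not the step is flagged,

$$\beta_1\|m_{t-1}\|-\delta bR_t\le r_t\le R_t.$$

The upper bound gives $\|m_t\|\le R_t$. Since $\|p_t\|\le\beta_1\|m_{t-1}\|+4\delta bR_t$, the lower bound gives $\|m_t-p_t\|\le5\delta bR_t$. Finally, $u_t=\hat g_t+(m_t-p_t)/\delta$. ∎

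**Lemma B.5.** Let $D=\lfloor\min\{2n,1/(\delta b)\}\rfloor$. If $\xi_t\ne0$ and $m_t\ne0$, then for some $k\le D$,

$$\|g_t-g_{t-k}\|\ge\|\xi_t\|+2bR_t.$$

*Proof.* Since $\|g_t\|=\|\xi_t\|+4bR_t$, it suffices to find $k\le D$ with $\|g_{t-k}\|\le2bR_t$. We find two candidates and take the smaller.

First, at least $2n+1$ entries of the window are at most its median. So some $k\le2n$ satisfies $\|g_{t-k}\|\le R_t$.

Second, step $t$ is flagged and step $1$ is not. Let $t-k$ be the last unflagged step. Induction over the $k$ flagged steps, using $\beta_1R_{j-1}\le R_j$, gives

$$\|m_t\|\le(1-k\delta b)_+R_t.$$

As $m_t\neq0$, we have $k<1/(\delta b)$. Then $\beta_1^k\ge1-k\delta\ge1/2$, and so $\|g_{t-k}\|\le bR_{t-k}\le2bR_t$. ∎

**Proof of Theorem 5.2.**

*Protection.* Take a $(\nu,M)$-burst input with level $c$ and $\nu\le n$. If a window of $4n+1$ steps meets $j$ bursts, then $(j-1)M\nu\le4n$. It therefore contains at most $j\nu\le\nu+4n/M\le2n$ burst steps. On tensor $i$, the median is thus always $\|c_i\|$, and so is $R_t$.

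A clean step is unflagged and has $\|p_t\|\le\|c_i\|$, so its output is $c_i$. On a burst step, Lemma B.4 gives $\|u_t\|\le9b\|c\|$, and hence $\|u_t-c\|\le M\|c\|$. This proves (S1) and (S2).

*Descent.* We have $b\ge M/10$ and $D(1/n+M\delta)\le20$. The hypotheses therefore give $aL\le1/2$. They also give $aLD\le\sqrt b$ in the per-tensor case and $aLD\le b$ in the global case.

In the per-tensor case, Lemmas B.4 and B.5 and the inequality $(p+q)^2\ge4pq$ show that

$$\|\xi_{t,i}\|\,\|m_{t,i}\|\le(V^D_{t,i})^2/(8b).$$

By Lemma B.1,

$$\sum\langle\xi_t,\Delta_t\rangle\le\frac{(aLD)^2}{8b}\sum E_t\le\frac18\sum E_t.$$

In the global case, $\|m_{t-j}\|\le R_{t-j}\le2R_t$ for $j\le\min\{D,t\}$. So every $k\le D$ satisfies

$$\|g_t-g_{t-k}\|\le2aLD\,R_t\le2bR_t.$$

Lemma B.5 then forces $\xi_t=0$ or $m_t=0$, and so $\langle\xi_t,\Delta_t\rangle=0$.

In both cases, Lemma B.2 gives (7).

*Summability.* On each tensor, every step is of one of three types.

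- The step is flagged. Then $\|g_t\|>2R_t\ge2\|g_{t-k}\|$ for some $k\le2n$, so $\|g_t\|\le2V_t^{2n}$.
- The step is unflagged and $m_t=p_t$. Then $\delta\|g_t\|\le\|m_t\|+\|m_{t-1}\|$.
- The step is unflagged and $m_t\ne p_t$. Then $\|g_t\|\le bR_t=b\|m_t\|$.

By Lemma B.4, bounded inputs give bounded outputs. Lemma B.3 now shows that $\sum_{t\ge1}\|g_t\|^2<\infty$. ∎

## Appendix C. Analysis of AdaGC

Put $\rho=1+(\lambda-1)(1-\beta)$. Since $\|u_t\|\le\tau_t$, recursion (2) gives, on each tensor,

$$\beta\tau_t\le\tau_{t+1}\le\rho\tau_t,\qquad\tau_{t+1}\ge\rho\|u_t\|.\tag{8}$$

The assumption $1-\beta\le1/(8\lambda)$ implies

$$\tfrac89(\lambda-1)(1-\beta)\le\ln\rho\le(\lambda-1)(1-\beta),\qquad1-\beta\le\ln(1/\beta)\le\tfrac87(1-\beta).\tag{9}$$

**Lemma C.1.** Suppose that $\tau\ge1$, and that $S$ arbitrary inputs are followed by inputs of norm $1$. Then $\tau\ge\beta^S$ throughout. After $\lceil2S/(\lambda-1)\rceil$ of the unit inputs, $\tau\ge1$ again, and this persists while they continue.

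*Proof.* By (8), the first $S$ steps keep $\tau\ge\beta^S$. Each unit input gives $\tau_{t+1}\ge\rho\min\{1,\tau_t\}$. By (9), $\rho^{2/(\lambda-1)}\beta\ge1$. ∎

**Proof of Theorem 5.3, part 1.** A tensor with level zero always has output zero. On any other tensor, scale the level to have norm $1$.

We claim that $\tau_t\le2\lambda$ for all $t$. If this holds up to time $t$, then past outputs have norm at most $1$ on clean steps and at most $2\lambda$ in bursts. Lemma A.1, applied to the indicator of the bursts, gives

$$\tau_{t+1}\le\lambda+2\lambda^2\big(2(1-\beta)\nu+1/M\big)\le2\lambda.$$

This proves the claim and (S1).

By Lemma C.1, each threshold recovers before the next burst. So, for the full vector, $\|u_t-c\|$ is at most $(2\lambda+1)\|c\|$ during a burst. It is at most $\|c\|$ for the next $\lceil2\nu/(\lambda-1)\rceil$ steps, and it is zero otherwise. The total per burst is at most $M\nu\|c\|$, which proves (S2). ∎

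**Proof of part 2.** Let $D=\lceil\ln(1/h_0)/\ln\rho\rceil$. For $c_\lambda$ small enough, (9) shows that $aL\le1/(8D)$ or $aL\le\delta/4$. We prove (7) in each case.

*Case $aL\le1/(8D)$.* On each tensor, (8) gives $\|u_{t+1}\|\ge\min\{\|g_{t+1}\|,\rho\|u_t\|\}$. Iterate this $D$ times, or back to $u_1=g_1$. Since $\rho^Dh_0\ge1$, we obtain

$$\|u_t\|\ge\min_{0\le k\le D}\|g_{t-k}\|.$$

Hence $\|g_{t,i}-u_{t,i}\|\le V_{t,i}^D$. By Cauchy–Schwarz and Lemma B.1,

$$\sum\langle g_t-u_t,\Delta_t\rangle\le aLD\sum E_t.$$

Lemma B.2 with $\hat g_t=u_t$ gives (7).

*Case $aL\le\delta/4$.* In each coordinate, $m_t=\sum_kw_kg_{t-k}$ with $0\le w_k\le\delta\beta_1^k$. These weights sum to at most $1$, so $m_t^2\le\sum_kw_kg_{t-k}^2$. Therefore

$$2g_tm_t=\sum_kw_k\big(g_t^2+g_{t-k}^2-(g_t-g_{t-k})^2\big)\ge m_t^2-\sum_k\delta\beta_1^k(g_t-g_{t-k})^2.$$

Multiply by the corresponding entry of $A_t$, and sum over coordinates and times. Lemma B.1 and $\sum_k\delta\beta_1^kk^2\le2/\delta^2$ give

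$$\sum\langle g_t,\Delta_t\rangle\le-\Big(\frac12-\frac{a^2L^2}{\delta^2}\Big)\sum E_t.$$

Together with (6), this gives (7).

Finally, $\delta h_0\|g_t\|\le\delta\|u_t\|\le\|m_t\|+\|m_{t-1}\|$. So the run is stable by Lemma B.3. ∎

**Proof of part 3.** We place a flat stretch before each hill. It lowers the threshold, which lets a longer hill stay hidden.

*Parameters.* For an integer $W\ge1$, put $Z=2\lceil\lambda\rceil W$ and $S=Z+4W$. Choose an integer $B$, depending only on $\lambda$, such that

$$BW\ge(\lambda+1)S+\lceil2S/(\lambda-1)\rceil\qquad\text{for all }W\ge1.$$

Set $H=56B$ and $h_\lambda=H^{-2}$, and take

$$W=\Big\lfloor\min\Big\{\frac1{16B\delta},\ \frac{\ln(1/h_0)}{4B(1-\beta)}\Big\}\Big\rfloor,\qquad P=8BW.$$

If $W=0$, then $\Lambda>1/(16B)$. In that case the constant-input example from the proof of Theorem 5.1 applies, and it has $h_t=1$. Otherwise, $1/W\le32B\Lambda$.

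*The input.* Measure gradients in units of $\Gamma$, where $0<\Gamma\le\epsilon/\lambda$. Begin with the constant input $-1$, for long enough that $\beta_1^t\le1/4$. Then repeat the piecewise linear profile with the following nodes.

| Step within the period | $0$ | $W$ | $W+Z$ | $2W+Z$ | $3W+Z$ | $S$ | $P$ |
|---|---|---|---|---|---|---|---|
| Input | $-1$ | $0$ | $0$ | $H$ | $0$ | $-1$ | $-1$ |

*The threshold.* Inputs of magnitude at most $1$ preserve $\tau\le\lambda$. During the positive part, (8) and (9) give $\tau\le\lambda\beta^Z\rho^{2W}\le\lambda$. So $|u_t|\le\lambda$ at all times.

By Lemma C.1, every period starts with $\tau\ge1$, and $\sum|u_t+1|\le BW$ over each period. The same lemma gives

$$h_t\ge\beta^S/H\ge e^{-2(1-\beta)BW}/H\ge\sqrt{h_0}/H\ge h_0.$$

*The motion.* After the initial stretch, Lemma A.1 gives

$$|m_t+1|\le\tfrac14+BW(2\delta+1/P)\le\tfrac12.$$

In the original units, $\sqrt{v_t}\le\lambda\Gamma\le\epsilon$. So these steps all lie in $[s,6s]$, where $s=\alpha\Gamma/(4\epsilon)$. The initial steps are also positive.

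*The loss.* Let $f'$ interpolate the prescribed gradients linearly between consecutive iterates, and let $f'=-\Gamma$ to the left of $x_1$. Then $f'$ is bounded. Its Lipschitz constant is at most

$$\frac{H\Gamma}{Ws}\le\frac{128BH\Lambda\epsilon}{\alpha},$$

which is at most $L$ if $C_\lambda\ge128BH$.

In each period, the positive part raises $f$ by at least $\Gamma sHW=7\Gamma sP$. The rest lowers it by at most $6\Gamma sP$. Hence $f(x)\to\infty$ in both directions, so $f\in\mathcal F_L$ and $f(x_t)\to\infty$. The gradient equals $-\Gamma$ at least once per period, so the run climbs. ∎
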